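# Asynchronous Optimization over Graphs: A Short Proof of Linear Convergence under Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cannelli, Facchinei, Scutari, and Kungurtsev proved that their distributed asynchronous algorithm for partially separable, nonconvex, nonsmooth problems converges R-linearly under the Luo-Tseng error bound. We give a short, self-contained proof of this theorem under the same assumptions. Progress is measured by the decrease that each agent predicts from its own delayed information. One inequality shows that these predicted decreases, summed over a window, control both the proximal residual and the objective gap. The linear rate then follows from a scalar recursion for their tail sums. The proof also gives an explicit stepsize range, inversely proportional to the delay, and a better contraction factor for small stepsizes.

**Index Terms.** Asynchronous algorithms; Luo-Tseng error bound; linear convergence; predicted decrease; successive convex approximation.

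## I. Introduction

We revisit the asynchronous minimization of a partially separable function by a network of agents. Agent $i\in\mathcal N\triangleq\{1,\dots,N\}$ is in charge of the block $x_i\in\mathbb R^{n_i}$ of a vector $x$, and the common goal is

$$
\min_{x\in\mathcal X\triangleq\prod_i\mathcal X_i}\ V(x)\triangleq\underbrace{\sum_{i=1}^N f_i(x_{\mathcal N_i})}_{F(x)}+\underbrace{\sum_{i=1}^N g_i(x_i)}_{G(x)}. \tag{P}
$$

Here $\mathcal N_i$ consists of $i$ and its neighbors in an undirected graph, and $x_{\mathcal N_i}\triangleq[x_j]_{j\in\mathcal N_i}$. The $f_i$ are smooth and may be nonconvex. The $g_i$ are convex and may be nonsmooth.

Cannelli, Facchinei, Scutari, and Kungurtsev [1] introduced for (P) the algorithm DAsyFLEXA. An active agent minimizes a strongly convex model built from outdated information, and then moves a fraction $\gamma$ of the way to the minimizer. Their main result [1, Theorem 3] is that, under the Luo-Tseng error bound [2] and for small stepsizes, the iterates and the objective values converge R-linearly.

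### A. Major contributions

We prove this theorem in full, including nonconvex $F$, general surrogates, and gradients that are only locally Lipschitz.

The analysis in [1] measures progress by squared step lengths. It uses a Lyapunov function with memory, Lipschitz continuity of the best-response map, and estimates for the virtual updates of idle agents. Its core is a perturbed contraction [1, Lemma 8], proved over several pages by following every update in a window through twelve error quantities. A lemma of Tseng on coupled recursions [3, Lemma 4.5] then gives the rate.

Our proof uses none of these. Let $p_k\ge0$ be the decrease of the linearized objective predicted by the agent active at iteration $k$, and let $W_k$ be the sum of these numbers over a window around $k$. The argument has three parts.

1. The usual descent estimate controls the sums of the $p_k$ themselves, and not only those of the squared steps.
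2. The optimality condition of the *first* update of each block from time $k$ on gives, for a constant $\beta$,
$$G(x^k)-G(y)+\langle\nabla F(x^k),x^k-y\rangle\le W_k+\beta\sqrt{W_k}\,\|y-x^k\|\qquad\forall y\in\mathcal X.$$
3. Taking for $y$ the proximal-gradient point, and then the nearest stationary point, bounds the objective gap by a multiple of $W_k$. A tail of $\sum_k p_k$ is thus at most a constant times its first few terms, so the tails decay geometrically.

A third choice of $y$ gives the sublinear rate that holds without error bounds.

### B. Related works

We group the closest analyses by proof technique.

(a) *Recursions in the objective gap and the squared steps* [1], [3]–[5]: Tseng [3] proved linear convergence of partially asynchronous gradient projection. His scheme was extended to convex composite problems in [4] and to smooth Polyak-Łojasiewicz functions in [5]. In those three settings the gap is bounded by a multiple of the squared steps in a window. This bound is false for relaxed steps with nonsmooth $G$ (Sec. II), and [1, Lemma 8] serves as its substitute.

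(b) *Lyapunov functions* [6]–[8]: A consensus-based method is treated in [6] and random block selection in [7], with linear rates for convex problems. Davis [8] obtains nonconvex rates for unrelaxed steps and bounded iterates from the Kurdyka-Łojasiewicz (KL) inequality. The Luo-Tseng conditions do imply a KL exponent of $1/2$ [9]. However, that argument needs small subgradients at the iterates, which relaxed steps do not provide (Sec. II).

(c) *Predicted decrease, without delays* [10]–[12]: The idea of bounding the objective gap by predicted decreases is taken from Tseng and Yun's analysis of coordinate gradient descent [10]. Related quantities underlie the proximal Polyak-Łojasiewicz inequality [11] and the analysis in [12]. Our contribution is the window inequality above, which makes this idea work with delays and arbitrary essentially cyclic updates.

Three further devices are classical. Summing the descent estimate to absorb delays goes back to [13, Sec. 7.5]; see also [4, Theorem 5]. The identification of the limiting value through nearest stationary points follows [2], [3]. Rates are derived from tail sums in, e.g., [14].

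Section II explains the choice of progress measure. Section III states the algorithm, the assumptions, and the theorems. All proofs are in the Appendix.

## II. Motivating Example

Take one agent, $\mathcal X=\mathbb R$, $F=0$, $G(x)=|x|$, $x^0=1$, and $\gamma\in(0,1)$. With a quadratic surrogate the algorithm reads

$$
\widehat x^k=\arg\min_u\Big\{|u|+\tfrac12(u-x^k)^2\Big\},\qquad x^{k+1}=x^k+\gamma(\widehat x^k-x^k).
$$

Hence $\widehat x^k=0$ and $x^k=(1-\gamma)^k$. All the assumptions below hold, and convergence is linear.

The objective gap equals $x^k$, while the squared steps in a window of fixed length around $k$ sum to $\mathcal O((x^k)^2)$. So they cannot bound the gap. Also $\partial V(x^k)=\{1\}$ for all $k$, so the subgradients do not vanish. The predicted decrease $G(x^k)-G(\widehat x^k)=x^k$, on the other hand, is exactly the gap.

## III. Distributed Asynchronous Algorithm

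We recall the method of [1]. Norms are Euclidean, and $\nabla_i$ is the gradient with respect to block $i$. Since the graph is undirected, $\nabla_iF=\sum_{j\in\mathcal N_i}\nabla_if_j$.

At iteration $k$ a single agent $i=i^k$ is active. Its information about $f_j$, $j\in\mathcal N_i$, refers to the delayed vector

$$
w^{k,j}\triangleq\big[x_h^{\,k-d_h^k(i,j)}\big]_{h\in\mathcal N_j}.
$$

The delays are nonnegative integers, and $d_i^k(i,i)=0$, so that $w_i^{k,i}=x_i^k$. The agent replaces its own function $f_i$ by a surrogate $\tilde f_i$.

**Algorithm 1 (DAsyFLEXA [1]).** Fix $\gamma\in(0,1]$ and $x^0\in\mathcal X$, and put $x^t=x^0$ for $t<0$. For $k=0,1,\dots$, with $i=i^k$, compute

$$
\widehat x_i^k\triangleq\arg\min_{u\in\mathcal X_i}\Big\{\tilde f_i(u;w^{k,i})+\sum_{j\in\mathcal N_i\setminus\{i\}}\langle\nabla_if_j(w^{k,j}),u-x_i^k\rangle+g_i(u)\Big\}, \tag{1}
$$

and set

$$
x_i^{k+1}=x_i^k+\gamma(\widehat x_i^k-x_i^k),\qquad x_j^{k+1}=x_j^k\quad(j\ne i). \tag{2}
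$$

### A. Assumptions

The hypotheses are those of [1], except that we need neither connectivity of the graph nor the restriction $D\le B$. As in [1], the minimizers defining (1) and the proximal map are understood to exist. This is automatic if the $g_i$ are lower semicontinuous.

**On Problem (P).** Let $\mathcal L^0\triangleq\{x\in\mathcal X:V(x)\le V(x^0)\}$.

**Assumption A.**

- (A1) The sets $\mathcal X_i$ are nonempty, closed, and convex.
- (A2) Every $f_i$ is $C^1$ on a neighborhood of $\mathcal X_{\mathcal N_i}\triangleq\prod_{j\in\mathcal N_i}\mathcal X_j$. Moreover, either (a) $\mathcal L^0$ is compact and the $\nabla_jf_i$ are locally Lipschitz on $\mathcal X_{\mathcal N_i}$, or (b) the $\nabla_jf_i$ are globally Lipschitz there.
- (A3) The functions $g_i:\mathcal X_i\to\mathbb R$ are convex.
- (A4) The minimum in (P) is attained.

For $x,y\in\mathcal X$, define

$$
\Phi(x,y)\triangleq G(x)-G(y)+\langle\nabla F(x),x-y\rangle. \tag{3}
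$$

A point $x\in\mathcal X$ is *stationary* if $\Phi(x,y)\le0$ for all $y\in\mathcal X$. The set $\mathcal X^\star$ of stationary points contains the solutions of (P).

**On the error bound.** Put

$$
\operatorname{prox}_G(z)\triangleq\arg\min_{y\in\mathcal X}\Big\{G(y)+\tfrac12\|y-z\|^2\Big\},\qquad r(x)\triangleq\|x-\operatorname{prox}_G(x-\nabla F(x))\|.
$$

The residual $r$ is continuous on $\mathcal X$, because the proximal map is nonexpansive, and it vanishes exactly on $\mathcal X^\star$. In particular, $\mathcal X^\star$ is closed. (In [1, Assumption B] the argument of the proximal map is misprinted with the opposite sign. We use the standard residual, as does [1, Proposition 5(d)].)

**Assumption B.**

- (B1) To every $\eta>\min_{\mathcal X}V$ correspond $\epsilon,\kappa>0$ such that $\operatorname{dist}(x,\mathcal X^\star)\le\kappa\,r(x)$ whenever $x\in\mathcal X$, $V(x)\le\eta$, and $r(x)\le\epsilon$.
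- (B2) For some $\delta>0$, any two stationary points at distance less than $\delta$ have the same objective value.

**On the subproblems.** We write $\nabla\tilde f_i$ for the gradient of $\tilde f_i:\mathcal X_i\times\mathcal X_{\mathcal N_i}\to\mathbb R$ in its first argument.

**Assumption C.** For all $u\in\mathcal X_i$ and $w\in\mathcal X_{\mathcal N_i}$:

- (C1) $\tilde f_i(\cdot;w)$ is $C^1$ and strongly convex with modulus $\tau>0$;
- (C2) $\nabla\tilde f_i(w_i;w)=\nabla_if_i(w)$;
- (C3) $\nabla\tilde f_i(u;\cdot)$ is Lipschitz with constant $L_i$.

**On the asynchronous model.**

**Assumption D.** There are integers $B\ge N$ and $D\ge0$ such that:

- (D1) each agent is active at least once in any $B$ consecutive iterations;
- (D2) no delay exceeds $D$.

### B. Convergence analysis

Let $\rho\triangleq\max_i|\mathcal N_i|$ and $L_m\triangleq\max_iL_i$. Let $L>0$ be a common Lipschitz constant of the $\nabla_jf_i$. Under A2(b) it is global. Under A2(a) it refers to a compact set, defined in Appendix IV-A, that does not depend on $\gamma$, the activations, or the delays.

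Our only condition on $\gamma\in(0,1]$ is

$$
\theta\triangleq\frac{\gamma}{\tau}\cdot\frac{\rho L(2D+1)}{2}<1. \tag{4}
$$

The rates are expressed through

$$
\beta\triangleq\frac{L+L_m+\gamma\rho L\sqrt{N(B+D)}}{\sqrt\tau},\qquad L_F\triangleq\sqrt N\rho L. \tag{5}
$$

We first state what holds without error bounds; this is the counterpart of [1, Theorem 2]. The merit function of [1] is $M_V(x^k)\triangleq\|\bar x^k-x^k\|^2$, where, for every $i$, the block $\bar x_i^k$ solves (1) with all delays equal to zero.

**Theorem 1.** *Let Assumptions A, C, D and condition (4) hold. Then the iterates of Algorithm 1 satisfy:*

*(a) $r(x^k)\to0$, so all their limit points are stationary;*

*(b) $\sum_{k\ge0}M_V(x^k)\le C_1\big(V(x^0)-\min_{\mathcal X}V\big)$, where*
$$C_1\triangleq\frac{(B+D)(2\tau+\beta^2)}{\tau^2\gamma(1-\theta)};$$
*in particular, for any $\varepsilon>0$, $M_V(x^k)\le\varepsilon$ for some $k\le\lceil C_1(V(x^0)-\min_{\mathcal X}V)/\varepsilon\rceil$;*

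*(c) $x^k\in\mathcal L^0$ for all $k$, so they are bounded under A2(a).*

*Proof.* The proof is in Appendix IV-C. ∎

The main theorem follows.

**Theorem 2.** *Let Assumptions A–D and condition (4) hold, and let $\kappa$ be given by B1 for a level $\eta\ge V(x^0)$. Then there is $x^\star\in\mathcal X^\star$ such that*

$$
|V(x^k)-V(x^\star)|=\mathcal O(\lambda^k),\qquad\|x^k-x^\star\|=\mathcal O\big(\sqrt{\lambda^k}\big),
$$

*where*

$$
\lambda\triangleq\Big(\frac{C_2+\gamma\theta}{C_2+\gamma}\Big)^{\frac1{B+D}}\in(0,1),\qquad C_2\triangleq1+(2+\beta^2)\Big(\kappa+\frac{L_F\kappa^2}{2}\Big). \tag{6}
$$

*Proof.* The proof is in Appendix IV-D. ∎

Restricting to the indices $t+kB$, $0\le t<B$, gives [1, Theorem 3], with (4) in place of an unspecified smallness condition on $\gamma/\tau$. The factor $\lambda$ depends on the same parameters as the one in [1], which involves $\kappa$ through its auxiliary constants.

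As $\gamma\to0$ with the other data fixed, $1-\lambda$ is of order $\gamma$ in (6) and is $\mathcal O(\gamma^2)$ in [1]. So for small stepsizes Theorem 2 also gives the conclusion with the particular factor of [1]. Appendix IV-E contains this comparison.

## IV. Appendix

### A. Notation

For $k\ge0$ and $i=i^k$, define

$$
\begin{aligned}
q^k&\triangleq\textstyle\sum_{j\in\mathcal N_i}\nabla_if_j(w^{k,j}) &&\text{(delayed gradient)},\\
p_k&\triangleq g_i(x_i^k)-g_i(\widehat x_i^k)+\langle q^k,x_i^k-\widehat x_i^k\rangle &&\text{(predicted decrease)},\\
s_k&\triangleq\|\widehat x_i^k-x_i^k\| &&\text{(length of the full step)},\\
e^k&\triangleq\nabla\tilde f_i(\widehat x_i^k;w^{k,i})-\nabla\tilde f_i(x_i^k;w^{k,i}) &&\text{(change in the surrogate gradient)}.
\end{aligned}
$$

Put $p_t=s_t=0$ for $t<0$, and let

$$
W_k\triangleq\sum_{t=k-D}^{k+B-1}p_t.
$$

We use the first-order optimality condition in the following form. If $\phi$ is $C^1$, $g$ is convex, and $\widehat u$ minimizes $\phi+g$ over a convex set, then for every $u$ in that set

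$$
g(\widehat u)-g(u)+\langle\nabla\phi(\widehat u),\widehat u-u\rangle\le0. \tag{7}
$$

**On the constant $L$.** We take $L$ to be a Lipschitz constant of all the $\nabla_jf_i$ on a convex product set $\mathcal K=\prod_i\mathcal K_i\subseteq\mathcal X$ with two properties:

- (K1) $\mathcal K$ contains all points of $\mathcal X$ within distance $1$ of $\mathcal L^0$;
- (K2) if $x^t\in\mathcal L^0$ for all $t\le k$, then $\widehat x^k_{i^k}\in\mathcal K_{i^k}$.

Under A2(b), take $\mathcal K=\mathcal X$.

Under A2(a), fix a solution $a$ of (P), and let $\phi$ be the smooth part of the objective in (1). Add (7), with $u=a_i$, to the stationarity inequality $g_i(a_i)-g_i(\widehat x_i^k)+\langle\nabla_iF(a),a_i-\widehat x_i^k\rangle\le0$. This gives $\langle\nabla\phi(\widehat x_i^k)-\nabla_iF(a),\widehat x_i^k-a_i\rangle\le0$, so by C1

$$
\|\widehat x_i^k-a_i\|\le\tau^{-1}\|\nabla\phi(a_i)-\nabla_iF(a)\|.
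$$

By A2 and C3, the right side is a continuous function of the delayed vectors. It is therefore at most some constant $R$ when all their blocks are blocks of points of the compact set $\mathcal L^0$. Enlarge $R$ so that $\|x-a\|+1\le R$ on $\mathcal L^0$, and let $\mathcal K_i\triangleq\{u\in\mathcal X_i:\|u-a_i\|\le R\}$. Then K1 and K2 hold, and $L$ exists because $\mathcal K$ is compact.

In both cases $\nabla_iF$ is $\rho L$-Lipschitz and $\nabla F$ is $L_F$-Lipschitz on $\mathcal K$. Consequently,

$$
V(x)-V(y)\le\Phi(x,y)+\tfrac{L_F}{2}\|x-y\|^2\qquad\forall x,y\in\mathcal K. \tag{8}
$$

### B. Preliminaries

**Proposition 3.** *Let Assumptions A, C, D hold, let $l\ge0$, and put $i=i^l$.*

*(a) [Optimality] We have $p_l\ge\tau s_l^2$ and, for all $u\in\mathcal X_i$,*

$$
g_i(x_i^l)-g_i(u)+\langle q^l,x_i^l-u\rangle\le p_l+\langle e^l,u-x_i^l\rangle. \tag{9}
$$

*(b) [Gradient errors] If $x^t\in\mathcal L^0$ for all $t\le l$, then for $0\le k\le l$,*

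$$
\|e^l\|\le(L+L_m)s_l,\qquad\|q^l-\nabla_iF(x^k)\|\le\gamma\rho L\sum_{t=k-D}^{l-1}s_t. \tag{10}
$$

*Proof.* (a) By C2, the smooth part of (1) has gradient $q^l+e^l$ at $\widehat x_i^l$. Using (7) and then C1, the left side of (9) equals

$$
\begin{aligned}
p_l+g_i(\widehat x_i^l)-g_i(u)+\langle q^l,\widehat x_i^l-u\rangle&\le p_l+\langle e^l,u-\widehat x_i^l\rangle\\
&\le p_l-\tau s_l^2+\langle e^l,u-x_i^l\rangle.
\end{aligned}
$$

This proves (9), and the choice $u=x_i^l$ gives $p_l\ge\tau s_l^2$.

(b) Let $w=w^{l,i}$, and let $w'$ be $w$ with block $i$ replaced by $\widehat x_i^l$. By K1 and K2, $w'$ and all the $w^{l,j}$ are subvectors of points of $\mathcal K$. By C2,

$$
e^l=\big[\nabla\tilde f_i(\widehat x_i^l;w)-\nabla\tilde f_i(\widehat x_i^l;w')\big]+\big[\nabla_if_i(w')-\nabla_if_i(w)\big].
$$

Since $\|w-w'\|=s_l$, the first bound follows from C3 and the definition of $L$.

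Every block of $w^{l,j}$ and of $x^k$ comes from an iterate with index in $[k-D,l]$. Iteration $t$ moves a single block, by the distance $\gamma s_t$. Hence $\|w^{l,j}-x^k_{\mathcal N_j}\|\le\gamma\sum_{t=k-D}^{l-1}s_t$. Multiplying by $L$ and summing over $j\in\mathcal N_i$ gives the second bound. ∎

### C. Proof of Theorem 1

Step 1 shows that the predicted decreases are summable. Step 2 proves the window inequality. Step 3 deduces the theorem. Assumptions A, C, D and (4) are in force throughout.

**Step 1: Descent.**

**Lemma 4.** *All iterates lie in $\mathcal L^0$, and for $0\le k<m$,*

$$
\gamma\sum_{t=k}^{m-1}p_t-\gamma\theta\sum_{t=k-D}^{m-1}p_t\le V(x^k)-V(x^m). \tag{11}
$$

*Proof.* Suppose that $x^t\in\mathcal L^0$ for all $t<m$, as is the case for $m=1$. Let $0\le l<m$ and $i=i^l$. By K1 and K2, the segment from $x^l$ to $x^{l+1}$ lies in $\mathcal K$. The $\rho L$-Lipschitz continuity of $\nabla_iF$ and the convexity of $g_i$ give

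$$
\begin{aligned}
V(x^{l+1})-V(x^l)&\le-\gamma p_l+\gamma\langle\nabla_iF(x^l)-q^l,\widehat x_i^l-x_i^l\rangle+\tfrac12\gamma^2\rho Ls_l^2\\
&\le-\gamma p_l+\gamma^2\rho L\Big(\tfrac12s_l^2+\sum_{t=l-D}^{l-1}s_ls_t\Big)\\
&\le-\gamma p_l+\frac{\gamma\theta}{2D+1}\Big((D+1)p_l+\sum_{t=l-D}^{l-1}p_t\Big).
\end{aligned}
$$

The second line uses (10), and the third uses $s_ls_t\le(p_l+p_t)/(2\tau)$.

Sum over $l=k,\dots,m-1$. Each $p_t$ collects a total weight of at most $2D+1$ from the last parenthesis, which gives (11). For $k=0$, (11) reads

$$
\gamma(1-\theta)\sum_{t=0}^{m-1}p_t\le V(x^0)-V(x^m).
$$

Thus $x^m\in\mathcal L^0$, and the induction continues. ∎

This proves Theorem 1(c). The last display also shows that $\sum_tp_t<\infty$ and that

$$
\sum_{k\ge0}W_k\le(B+D)\sum_{t\ge0}p_t\le\frac{(B+D)\big(V(x^0)-\min_{\mathcal X}V\big)}{\gamma(1-\theta)}. \tag{12}
$$

In particular, $W_k\to0$ and $\|x^{k+1}-x^k\|=\gamma s_k\to0$.

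**Step 2: The window inequality.**

**Lemma 5.** *For all $k\ge0$ and $y\in\mathcal X$,*

$$
\Phi(x^k,y)\le W_k+\beta\sqrt{W_k}\,\|y-x^k\|. \tag{13}
$$

*Proof.* Let $l_i$ be the first iteration $l\ge k$ at which agent $i$ is active. The $l_i$ are distinct, and by D1 they lie in $[k,k+B-1]$. Block $i$ has not moved between $k$ and $l_i$, so $x_i^{l_i}=x_i^k$. Apply (9) with $l=l_i$ and $u=y_i$, and sum over $i$:

$$
\Phi(x^k,y)\le\sum_{i=1}^Np_{l_i}+\langle v,y-x^k\rangle,\qquad v_i\triangleq e^{l_i}+q^{l_i}-\nabla_iF(x^k).
$$

The sum is at most $W_k$. By (10), the Cauchy-Schwarz inequality, and $\tau s_t^2\le p_t$,

$$
\|v\|\le(L+L_m)\Big(\sum_{i=1}^Ns_{l_i}^2\Big)^{1/2}+\sqrt N\,\gamma\rho L\sum_{t=k-D}^{k+B-1}s_t\le\beta\sqrt{W_k}.\qquad∎
$$

**Step 3: Stationarity and sublinear rate.** Suppose that $y\in\mathcal X$ and $\mu>0$ satisfy $\Phi(x^k,y)\ge\mu\|y-x^k\|^2$. The last term of (13) is at most $\frac{\beta^2}{2\mu}W_k+\frac\mu2\|y-x^k\|^2$, so

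$$
\|y-x^k\|^2\le\frac{2\mu+\beta^2}{\mu^2}\,W_k.
$$

By (7), the point $y=\operatorname{prox}_G(x^k-\nabla F(x^k))$ qualifies with $\mu=1$. Hence

$$
r(x^k)^2\le(2+\beta^2)W_k\to0, \tag{14}
$$

which proves Theorem 1(a).

The point $y=\bar x^k$ qualifies with $\mu=\tau$. To see this, apply the inequality $p_l\ge\tau s_l^2$ of Proposition 3(a) to the undelayed subproblem of each block at $x^k$, and sum over the blocks. Thus $M_V(x^k)\le(2\tau+\beta^2)W_k/\tau^2$, and (12) gives Theorem 1(b). ∎

### D. Proof of Theorem 2

We bound the objective gap by $W_k$, deduce that the tails of $\sum_tp_t$ decay geometrically, and pass to the iterates.

**Step 1: The objective gap.** Let $z^k$ be a point of $\mathcal X^\star$ nearest to $x^k$. By Lemma 4 and (14), B1 applies to $x^k$ for all large $k$, and gives

$$
\|z^k-x^k\|\le\kappa\sqrt{(2+\beta^2)W_k}\to0. \tag{15}
$$

Since $x^{k+1}-x^k\to0$, also $z^{k+1}-z^k\to0$. By B2 and K1, there are $\bar k$ and $V^\star$ such that, for all $k\ge\bar k$, (15) holds, $V(z^k)=V^\star$, and $z^k\in\mathcal K$.

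Apply (8) to the pair $x^k,z^k$ in both orders. Since $\Phi(z^k,x^k)\le0$ by stationarity,

$$
-\tfrac{L_F}2\|z^k-x^k\|^2\le V(x^k)-V^\star\le\Phi(x^k,z^k)+\tfrac{L_F}2\|z^k-x^k\|^2.
$$

Now (13) with $y=z^k$, together with (15), yields

$$
|V(x^k)-V^\star|\le C_2W_k\qquad\forall k\ge\bar k. \tag{16}
$$

In particular, $V(x^k)\to V^\star$.

**Step 2: The tails.** Let $P_k\triangleq\sum_{t\ge k}p_t$. This sequence is finite and nonincreasing, and $W_k=P_{k-D}-P_{k+B}$. Let $m\to\infty$ in (11), and use $P_{k+B}\le P_k$ and (16). For $k\ge\bar k$ we get

$$
\gamma P_{k+B}-\gamma\theta P_{k-D}\le V(x^k)-V^\star\le C_2(P_{k-D}-P_{k+B}).
$$

Rearranging,

$$
P_{k+B}\le\frac{C_2+\gamma\theta}{C_2+\gamma}\,P_{k-D}=\lambda^{B+D}P_{k-D}.
$$

Therefore $P_k=\mathcal O(\lambda^k)$.

**Step 3: Values and iterates.** By (16), $|V(x^k)-V^\star|\le C_2P_{k-D}=\mathcal O(\lambda^k)$. Also

$$
\|x^{k+1}-x^k\|=\gamma s_k\le\gamma\sqrt{P_k/\tau}=\mathcal O(\lambda^{k/2}).
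$$

Summing this geometric bound shows that $x^k$ converges to some $x^\star$, with $\|x^k-x^\star\|=\mathcal O(\lambda^{k/2})$. By (15), $z^k\to x^\star$. Hence $x^\star$ belongs to the closed set $\mathcal X^\star$, and B2 gives $V(x^\star)=V^\star$. ∎

### E. Miscellaneous results

The following comparisons with [1] are not used in the proofs above.

*Contraction factor.* By concavity of $t\mapsto t^{1/(B+D)}$, the factor in (6) satisfies

$$
1-\lambda\ge\frac{\gamma(1-\theta)}{(B+D)(C_2+\gamma)},
$$

and $C_2$ stays bounded as $\gamma\to0$. The factor $\lambda_0$ defined in [1, Eq. (38)] satisfies $1-\lambda_0\le\gamma^2\tau/(2N\alpha_1)$ for small $\gamma$, where the constant $\alpha_1$ of [1] is bounded away from zero. Hence $\lambda<\lambda_0$ for all sufficiently small $\gamma$.

*Stepsize range.* The sublinear result [1, Theorem 2] assumes $\gamma<2\tau/(L(2+\rho^2D^2))$. For the same $L$ and $D\ge1$, this implies (4), because $\rho$ is a positive integer and

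$$
2+\rho^2D^2-\rho(2D+1)=(\rho D-1)^2-(\rho-1)\ge(\rho-1)(\rho-2)\ge0.
$$

It also implies (4) when $D=0$ and $\rho\le2$.

For $D=0$, condition (4) cannot be weakened. Take the complete graph, no constraints, $g_i=0$, $f_i(x)=\frac L2\|x\|^2$, and $\tilde f_i(u;w)=L\langle w_i,u-w_i\rangle+\frac\tau2\|u-w_i\|^2$. Each update multiplies the active block by $1-\gamma\rho L/\tau=1-2\theta$. If $\theta\ge1$ and $x^0\ne0$, the iterates stay away from the only stationary point, $0$. So in the remaining case $D=0$, $\rho\ge3$, the range in [1, Theorem 2] requires $L$ to account for the sums $\nabla_iF$, and not only for the individual $\nabla_if_j$.
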